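# A Bounded-Memory Strong Convergence Theorem for Continuous Variational Inequality and Quasi-nonexpansive Fixed Point Problems with a Common Minty Solution

Claude

*Autonomous unpublished manuscript*

**Abstract** Strongly convergent methods for a common solution of a variational inequality for an operator $A$ and a fixed point problem for a mapping $T$ are usually of two kinds. They either assume that $A$ has some monotonicity and $I-T$ is demiclosed, or they keep every half-space they generate. We give a method, in an arbitrary reflexive Banach space, that stores a fixed number of vectors. It converges strongly whenever $A$ is continuous, $T$ is continuous and Bregman quasi-nonexpansive, and some fixed point of $T$ solves the Minty inequality. The Bregman function is coercive, Fréchet differentiable and totally convex, with no uniformity. For pseudo-monotone $A$, the limit is the Bregman projection of the anchor onto the common solution set. The method uses an occasional exhaustive safeguard, which assumes exact arithmetic and gives no rate. We also prove that, in an infinite-dimensional Hilbert space, no deterministic hybrid method that evaluates $T$ only at its iterates and keeps boundedly many half-spaces converges for all such problems. A number of half-spaces that tends to infinity arbitrarily slowly is enough.

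**Keywords** Variational inequality · Fixed point problem · Demiclosedness · Bounded memory · Bregman projection · Banach space

**Mathematics Subject Classification** 65K15 · 47J25 · 65J15 · 90C33

## 1 Introduction

Variational inequalities (VI) grew out of the work of Fichera [1] and Stampacchia [2] on unilateral problems in the early 1960s. A basic method for solving them is the extragradient method of Korpelevich [3]. Iusem and Svaiter [4] freed it from the Lipschitz condition by using a line search to find a separating hyperplane. In infinite dimensions, an anchoring step is added to obtain strong convergence. This may be a hybrid step of Haugazeau's type [5,6], as in Bello Cruz and Iusem [7], or a Halpern step, as in Kanzow and Shehu [8].

Jolaoso, Taiwo, Alakoya and Mewomo [9] took the Halpern approach to reflexive Banach spaces. Their Theorem 3.1 concerns a continuous pseudo-monotone operator $A$ and a Bregman quasi-nonexpansive mapping $T$. It asserts strong convergence to the Bregman projection of an anchor $u$ onto $VI(C,A)\cap F(T)$. The proof also uses the uniform continuity of $A$ on bounded sets and the demiclosedness condition $\hat F(T)=F(T)$. The Bregman function is bounded, uniformly Fréchet differentiable and totally convex on bounded sets, which forces the space to be superreflexive [10,11]. Later work treats self-adaptive steps and finite families of mappings [12], asymptotically nonexpansive mappings [13], and uniformly continuous quasimonotone operators [14]. Díaz Millán [15] treats set-valued maximal monotone operators in Hilbert space with three half-spaces and an oracle for the Minty gap.

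Weaker hypotheses suffice if all earlier half-spaces are kept, as in the shrinking projection method [16]. In this way Kimura and Takahashi [17] avoided uniform convexity, and Bauschke, Chen and Wang [18,19] avoided demiclosedness. Ye and He [20] and Burachik and Díaz Millán [21] replaced monotonicity by the existence of a Minty solution; see [22] for Hilbert spaces under a weak continuity assumption. The cost is that the storage and the subproblems grow at every step. We know of no earlier method that drops these three hypotheses while storing only a fixed number of vectors.

In this paper we give such a method and show what obstructs the usual ones. Let $E$ be reflexive, and let the Bregman function $f$ be coercive, Fréchet differentiable and totally convex. Let $A$ be continuous, let $T$ be Bregman quasi-nonexpansive, and suppose that some fixed point of $T$ is a Minty solution.

- Theorem 3.1 gives strong convergence with bounded memory whenever $T$ is continuous. It also allows discontinuous $T$ under hypotheses weaker than those used in [9].
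- Theorem 3.2 treats every fixed-point closed $T$, with storage that grows arbitrarily slowly.
- Theorem 5.1 shows that this growth is unavoidable in infinite-dimensional Hilbert space for deterministic hybrid methods that evaluate $T$ only at their iterates.

Our iteration differs from that of [9], which can fail for continuous $T$ (Example 5.2).

The basic step combines the line search of [4,9] with Haugazeau's step, in the manner of [7]. The main new tool is Lemma 3.2, by which two working vectors generate a dense subset of a linear subspace invariant under all the data. Its proof borrows an idea from algebraic complexity: compute in an occupied register and then undo the computation [23], using a small parameter to save registers [24]. The enumeration of all finite instruction sequences is in the spirit of Levin [25], and the summing of cuts is the surrogate constraint technique; see [26].

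## 2 Preliminaries

Let $E$ be a real reflexive Banach space with dual $E^*$, and let $C\subset E$ be nonempty, closed and convex. We write $\to$ for strong and $\rightharpoonup$ for weak convergence. Continuity always refers to the norm topologies.

For a differentiable convex function $f:E\to\mathbb R$, the Bregman distance is $D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle$. It satisfies
$$D_f(a,b)=D_f(a,c)+D_f(c,b)+\langle\nabla f(c)-\nabla f(b),a-c\rangle. \tag{1}$$

**Definition 2.1** Put $\nu_f(x,t)=\inf\{D_f(y,x):\|y-x\|=t\}$. The function $f$ is

(i) *totally convex* if $\nu_f(x,t)>0$ for all $x\in E$ and $t>0$;

(ii) *totally convex on bounded sets* if $\inf_{x\in B}\nu_f(x,t)>0$ for all bounded $B$ and $t>0$;

(iii) *coercive* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

Since $D_f(\cdot,x)$ is convex and vanishes at $x$,
$$D_f(y,x)\ge \frac{\|y-x\|}{t}\,\nu_f(x,t)\quad\text{whenever }\|y-x\|\ge t>0. \tag{2}$$
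We assume throughout that

**(F)** $f:E\to\mathbb R$ is convex, coercive, Fréchet differentiable and totally convex.

**Remark 2.1** Every reflexive space has an equivalent norm that is locally uniformly convex and Fréchet differentiable [27, Chap. VII]. Its square satisfies (F), because $D_f(y,x)\ge f(x)+f(y)-2f(\frac{x+y}2)$.

For a nonempty closed convex set $K$, the Bregman projection $Proj^f_K(x)$ is the unique minimizer of $D_f(\cdot,x)$ on $K$. It is the only point $\hat x\in K$ with
$$\langle\nabla f(x)-\nabla f(\hat x),z-\hat x\rangle\le0\quad\forall z\in K. \tag{3}$$

**Definition 2.2** For $A:C\to E^*$, the solution sets of the VI and of the Minty VI are
$$VI(C,A)=\{x\in C:\langle Ax,y-x\rangle\ge0\ \ \forall y\in C\},$$
$$M(C,A)=\{x\in C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in C\}.$$
The operator $A$ is *pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$ for $x,y\in C$.

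The set $M(C,A)$ is closed and convex. For continuous $A$, letting $y$ tend to $x$ along segments gives $M(C,A)\subset VI(C,A)$. Equality holds if $A$ is also pseudo-monotone.

**Definition 2.3** Let $T:C\to E$ have fixed point set $F(T)$.

(i) $T$ is *Bregman quasi-nonexpansive* if $F(T)\ne\emptyset$ and $D_f(p,Tx)\le D_f(p,x)$ for all $p\in F(T)$ and $x\in C$.

(ii) $\hat F(T)$ is the set of weak limits of sequences $\{x_n\}\subset C$ with $x_n-Tx_n\to0$.

(iii) $T$ is *fixed-point closed* [18] if $x_n\to x$ and $Tx_n\to x$ imply $Tx=x$.

Property (iii) follows from continuity, and also from $\hat F(T)=F(T)$. Under (i), the set $F(T)=\{z\in C:D_f(z,Tx)\le D_f(z,x)\ \forall x\in C\}$ is closed and convex.

The next facts are standard, and we include their short proofs.

**Lemma 2.1** *Assume (F).*

(i) *The sublevel sets of $D_f(\cdot,x)$ are convex and weakly compact, and $D_f(x_n,x)\to0$ implies $x_n\to x$.*

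(ii) *$\nabla f:E\to E^*$ is a homeomorphism, and $Proj^f_C$ is continuous. As usual, $\nabla f^*=(\nabla f)^{-1}$.*

(iii) *If $a_n\to x$ and $D_f(a_n,b_n)\to0$, then $b_n\to x$.*

(iv) *If $f$ is totally convex on bounded sets, $\{a_n\}$ is bounded and $D_f(a_n,b_n)\to0$, then $a_n-b_n\to0$.*

*Proof* (i) This follows from (2) and reflexivity.

(ii) The gradient of a Fréchet differentiable convex function is continuous [28, Chap. 2]. Let $K$ be $E$ or $C$. For $\xi\in E^*$, the function $f-\xi$ has a unique minimizer $m(\xi)$ on $K$. Adding the optimality conditions for $m=m(\xi)$ and $m'=m(\xi')$ gives
$$D_f(m',m)\le\langle\nabla f(m')-\nabla f(m),m'-m\rangle\le\|\xi'-\xi\|\,\|m'-m\|.$$
By (2), $\|m'-m\|<t$ whenever $\|\xi'-\xi\|<\nu_f(m,t)/t$. So $m(\cdot)$ is continuous. For $K=E$ it is the inverse of $\nabla f$, and for $K=C$ we have $Proj^f_C=m\circ\nabla f$.

(iii) Put $\varepsilon_n=D_f(a_n,b_n)$. Convexity gives $\langle\nabla f(b_n),w\rangle\le f(a_n+w)-f(a_n)+\varepsilon_n$ for all $w$. Given $\delta>0$, choose $r>0$ such that $\|\nabla f(y)-\nabla f(x)\|\le\delta$ for $\|y-x\|\le2r$. For large $n$ and $\|w\|\le r$, we obtain $\langle\nabla f(b_n)-\nabla f(x),w\rangle\le\delta r+\varepsilon_n$. Hence $\nabla f(b_n)\to\nabla f(x)$, and (ii) applies.

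(iv) Suppose that $\|a_n-b_n\|\ge t>0$ along a subsequence. Let $c_n\in[a_n,b_n]$ satisfy $\|c_n-a_n\|=t$. By (1) and the monotonicity of $\nabla f$, we have $D_f(a_n,b_n)\ge D_f(a_n,c_n)\ge\nu_f(c_n,t)$. Since $\{c_n\}$ is bounded, this is a contradiction. □

## 3 Main Results

In addition to (F), we assume in this section that

- **(C1)** $A:C\to E^*$ is continuous;
- **(C2)** $T:C\to E$ is Bregman quasi-nonexpansive;
- **(C3)** $\Gamma_M:=M(C,A)\cap F(T)\neq\emptyset$.

Put $\Gamma:=VI(C,A)\cap F(T)$. If $A$ is pseudo-monotone, then $\Gamma=\Gamma_M$, and (C3) only says that a common solution exists.

Fix $u\in E$ and $\lambda>0$. Write $P=Proj^f_C$, $\varphi=D_f(\cdot,u)$ and
$$W(x)=\{z\in E:\langle\nabla f(u)-\nabla f(x),z-x\rangle\le0\}.$$
By (1) and (3), for every nonempty closed convex set $K$,
$$z\in W(x)\iff D_f(z,x)\le\varphi(z)-\varphi(x),\qquad K\subset W(Proj^f_K(u)). \tag{4}$$
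The map $Rx=P\nabla f^*(\nabla f(x)-\lambda Ax)$ is continuous on $C$. By (3), $Rx=x$ implies $x\in VI(C,A)$, and
$$\lambda\langle Ax,x-Rx\rangle\ge\langle\nabla f(x)-\nabla f(Rx),x-Rx\rangle\ge D_f(Rx,x). \tag{5}$$
Each $a\in E$ determines three continuous affine functions, all nonpositive on $\Gamma_M$:
$$h_1^a(z)=\langle\nabla f(a)-\nabla f(Pa),z-Pa\rangle,\qquad h_2^a(z)=\langle APa,z-Pa\rangle,$$
$$h_3^a(z)=D_f(z,TPa)-D_f(z,Pa).$$
We call the linear part of an affine function its *slope*. The slope of $h_3^a$ is $\nabla f(Pa)-\nabla f(TPa)$.

**Algorithm 3.1**

**Step 0:** Choose $\gamma,\sigma\in\,]0,1[$ and positive integers $n_1<n_2<\cdots$. Put $x_1=Pu$ and $n=1$.

**Step 1:** Compute $z_n=Rx_n$.

**Step 2:** Let $t_n$ be the largest of $1,\gamma,\gamma^2,\dots$ for which $y_n=x_n+t_n(z_n-x_n)$ satisfies
$$\lambda\langle Ay_n,x_n-z_n\rangle\ge\sigma D_f(z_n,x_n). \tag{6}$$

**Step 3:** With the safeguard set $S_n$ defined below, put
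$$K_n=\{z\in C\cap W(x_n)\cap S_n:\ h_2^{y_n}(z)\le0,\ h_3^{x_n}(z)\le0\},\qquad x_{n+1}=Proj^f_{K_n}(u).$$
Increase $n$ by one and return to Step 1.

One of the following two rules is used throughout the run.

**Rule I (bounded memory).** Put $S_{n_k}=W(v_k)$, and $S_n=E$ for all other $n$. The point $v_k$ is computed in four registers $(a,\xi,h,v)$. Here $a,v\in E$, $\xi\in E^*$, and $h$ is a continuous affine function. There are seventeen *moves*:

- (M1) multiply $a$, or multiply $\xi$, by one of $0$, $2$, $-\frac12$ (six moves);
- (M2) add $\nabla f^*(\xi)$ to $a$ (one move);
- (M3) add to $\xi$ one of $\nabla f(u)$, $\nabla f(v)$, $\nabla f(a)$, $\nabla f(Pa)$, $APa$, $\nabla f(TPa)$ (six moves);
- (M4) add to $h$ one of $h_1^a,h_2^a,h_3^a$ (three moves);
- (M5) replace $v$ by $Proj^f_{W(v)\cap\{h\le0\}}(u)$, and reset $a,\xi,h$ to zero (one move).

Label the moves $0,\dots,16$, with label $0$ for the multiplication of $a$ by $0$. Starting from $(0,0,0,u)$, execute the base-17 digits of $k$ from left to right. The final content of $v$ is $v_k$.

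**Rule II (checkpoints).** Put $S_n=\bigcap_{n_k\le n}W(x_{n_k})$, where an empty intersection is $E$.

**Remark 3.1** Under Rule I, the algorithm stores $u$, $x_n$, the four registers, a fixed number of temporary vectors and its counters. The set $K_n$ is the intersection of $C$ with at most four half-spaces. The $k$th safeguard takes at most $1+\log_{17}k$ moves, and $\{n_k\}$ may be arbitrarily sparse.

Rule I is nevertheless an exhaustive search that relies on exact cancellation, and we make no claim of efficiency for it. In a separable space, a dense sequence supplied in advance could serve as the source of test points $a$. Rule I needs neither separability nor such a sequence, since it builds its test points from the data.

We begin by checking that the algorithm can be carried out.

**Lemma 3.1** *Under either rule, Algorithm 3.1 is well defined. All the sets $W(v_k)$ and $W(x_n)$ contain $\Gamma_M$, and*
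$$D_f(x_{n+1},x_n)\le\varphi(x_{n+1})-\varphi(x_n),\qquad \varphi(x_n)\le\varphi(p)\quad\forall p\in\Gamma_M. \tag{7}$$

*Proof* The properties "$h\le0$ on $\Gamma_M$" and "$\Gamma_M\subset W(v)$" hold initially. They ensure that the set in (M5) is nonempty, and by (4) every move preserves them.

If $z_n=x_n$, then (6) holds with $t_n=1$. Otherwise (5) gives $\lambda\langle Ax_n,x_n-z_n\rangle>\sigma D_f(z_n,x_n)$, so the line search ends by continuity.

Finally, $\Gamma_M\subset C\subset W(x_1)$. If $\Gamma_M\subset W(x_i)$ for all $i\le n$, then $\Gamma_M\subset K_n\subset W(x_{n+1})$. Now (7) follows from (4), since $x_{n+1}\in W(x_n)$. □

Move $0$ does not change the initial state. Hence $V:=\{v_k:k\ge1\}$ is the set of all values that the register $v$ can reach in finitely many moves. For each $v\in V$, the state $(0,0,0,v)$ is reachable. Put
$$\Lambda:=\sup_{v\in V}\varphi(v),$$
which is finite by Lemma 3.1 and (4).

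The next lemma explains why the two registers $a$ and $\xi$ are enough.

**Lemma 3.2** *Let $X,Y$ be Banach spaces, and let $\Phi:Y\to X$ and $G_1,\dots,G_r:X\to Y$ be continuous. Let $O\subset X\times Y$ be the set of points obtained from $(0,0)$ by finitely many of the following operations: multiplication of one coordinate by $0$, $2$ or $-\frac12$, and*
$$(a,\xi)\mapsto(a+\Phi(\xi),\xi),\qquad(a,\xi)\mapsto(a,\xi+G_j(a)).$$
*Then $\overline O=L\times L'$, where $L\subset X$ and $L'\subset Y$ are closed linear subspaces with $\Phi(L')\subset L$ and $G_j(L)\subset L'$ for all $j$.*

*Proof* The operations are continuous, so they map $\overline O$ into itself. Hence so does multiplication of either coordinate by $\pm2^k$, $k\in\mathbb Z$. Define
$$L=\{b\in X:\overline O+(b,0)\subset\overline O\},\qquad L'=\{\eta\in Y:\overline O+(0,\eta)\subset\overline O\}.$$
The set $L$ is closed, contains $0$ and is stable under addition. Let $b\in L$ and $s=\pm2^k$. Dividing the first coordinate by $s$, adding $b$ and multiplying by $s$ shows that $sb\in L$. Thus $L$ contains all dyadic multiples of its elements, and so it is a linear subspace. The same holds for $L'$.

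Let $b\in L$, $(a,\xi)\in\overline O$ and $\varepsilon=2^{-k}$, and put $\eta_\varepsilon=G_j(b+\varepsilon a)$. The following points belong, one after another, to $\overline O$:
$$(\varepsilon a,\xi),\quad(b+\varepsilon a,\xi),\quad(b+\varepsilon a,\xi+\eta_\varepsilon),\quad(\varepsilon a,\xi+\eta_\varepsilon),\quad(a,\xi+\eta_\varepsilon).$$
Letting $k\to\infty$ gives $(a,\xi+G_j(b))\in\overline O$. Hence $G_j(L)\subset L'$. Exchanging the coordinates gives $\Phi(L')\subset L$.

It follows that the closed set $L\times L'$ is stable under the operations, so it contains $\overline O$. The reverse inclusion holds because $(0,0)\in O$. □

Fix $v\in V$. We apply Lemma 3.2 to the moves (M1)–(M3), with $X=E$ and $Y=E^*$. If $T$ is continuous, we use all these moves and put $J=\{1,2,3\}$. Otherwise we omit the move that adds $\nabla f(TPa)$ and put $J=\{1,2\}$. In both cases we obtain closed subspaces $L,L'$, depending on $v$, with
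$$\nabla f(L)=L',\qquad u,v\in L,\qquad P(L)\subset L,\qquad R(L\cap C)\subset L\cap C. \tag{8}$$
Moreover, $h_j^a$ has its slope in $L'$ for all $a\in L$ and $j\in J$.

Call a set *adapted* if it is a nonempty intersection of sets $\{g\le0\}$, where each $g$ is affine with slope in $L'$. The set $W(x)$ is adapted for $x\in L$, and so is
$$\Omega:=\{z\in E:h_j^a(z)\le0\ \ \forall a\in L,\ j\in J\}\supset\Gamma_M.$$

**Lemma 3.3** (i) *If $K$ is adapted, then $Proj^f_K(u)\in L$. If also $C\cap K\neq\emptyset$, then $Proj^f_{C\cap K}(u)\in L$.*

(ii) *$L\cap\Omega\subset VI(C,A)$. If $T$ is continuous, then $L\cap\Omega\subset\Gamma$.*

*Proof* Since $\nabla f$ is strictly monotone,
$$h_1^x(x)\le0\ \Longrightarrow\ x=Px\in C. \tag{9}$$

(i) Let $x=Proj^f_K(u)$. If $w\in E$ is annihilated by $L'$, then $x\pm w\in K$, and (3) gives $\langle\nabla f(u)-\nabla f(x),w\rangle=0$. By reflexivity and the Hahn–Banach theorem, $\nabla f(u)-\nabla f(x)\in L'$. So $x\in L$ by (8).

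For the second claim, the set $K'=K\cap\bigcap_{a\in L}\{h_1^a\le0\}$ contains $C\cap K$ and is adapted. The point $Proj^f_{K'}(u)$ lies in $L$, and hence in $C$ by (9). It therefore equals $Proj^f_{C\cap K}(u)$.

(ii) Let $x\in L\cap\Omega$. Then $x\in C$ by (9). For $t\in\,]0,1]$, the point $a=x+t(Rx-x)$ lies in $L\cap C$, so
$$t\langle Aa,x-Rx\rangle=h_2^a(x)\le0.$$
Divide by $t$, let $t\downarrow0$ and use (5). This gives $Rx=x$, so $x\in VI(C,A)$. If $T$ is continuous, then also $D_f(x,Tx)=h_3^x(x)\le0$, so $Tx=x$. □

**Lemma 3.4** *The point $\hat v:=Proj^f_{W(v)\cap\Omega}(u)$ belongs to $L\cap\Omega$ and satisfies $\varphi(\hat v)\le\Lambda$.*

*Proof* The set $W(v)\cap\Omega$ contains $\Gamma_M$ and is adapted, so $\hat v\in L\cap\Omega$.

Let $\mu<\varphi(\hat v)$ and $B=\{z\in W(v):\varphi(z)\le\mu\}$. We show that $\Lambda>\mu$. If $B$ is empty, then $\varphi(v)>\mu$, and we are done. Otherwise $B$ is a nonempty weakly compact convex set disjoint from $\Omega$.

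By Lemma 3.2, the set $O_1$ of first coordinates of points of $O$ is dense in $L$. For $j\in J$ and fixed $z$, the function $a\mapsto h_j^a(z)$ is continuous. Hence the weakly open sets $\{h_j^a>0\}$, with $a\in O_1$ and $j\in J$, cover $B$. Choose a finite subcover, given by functions $g_1,\dots,g_r$.

The image of $B$ under $(g_1,\dots,g_r)$ is a compact convex subset of $\mathbb R^r$ that misses the nonpositive orthant. Strict separation yields $c_i\ge0$ with $\min_B\sum_i c_ig_i>0$. After a small perturbation and a rescaling, the $c_i$ are nonnegative integers.

Start from $(0,0,0,v)$. For each $i$, use (M1)–(M3) to reach the point of $O_1$ belonging to $g_i$, add $g_i$ to $h$ exactly $c_i$ times, and multiply $a$ and $\xi$ by $0$. Then $h=\sum_i c_ig_i$, and (M5) produces a point $v'\in V\cap W(v)$ outside $B$. Thus $\Lambda\ge\varphi(v')>\mu$. □

We can now prove the main theorem.

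**Theorem 3.1** *Assume (F) and (C1)–(C3), together with one of the following conditions:*

(a) *$T$ is continuous;*

(b) *$\hat F(T)=F(T)$, $A$ is pseudo-monotone, and $f$ is bounded and totally convex on bounded sets.*

*Then the sequence $\{x_n\}$ generated by Algorithm 3.1 with Rule I converges strongly to a point $\bar x\in\Gamma$, and $D_f(\bar x,u)\le D_f(p,u)$ for all $p\in\Gamma_M$. If $A$ is pseudo-monotone, then $\bar x=Proj^f_\Gamma(u)$.*

*Proof* Since $x_{n_k+1}\in W(v_k)$, we have $\varphi(x_{n_k+1})\ge\varphi(v_k)$. By (7), $\{\varphi(x_n)\}$ is nondecreasing and bounded, so $\lim_n\varphi(x_n)\ge\Lambda$. It suffices to find a point $\bar x$ with
$$\bar x\in\Gamma,\qquad\varphi(\bar x)\le\Lambda,\qquad\bar x\in W(x_n)\quad\forall n. \tag{10}$$
Indeed, (4) then gives $0\le D_f(\bar x,x_n)\le\Lambda-\varphi(x_n)$. Hence $D_f(\bar x,x_n)\to0$, and $x_n\to\bar x$ by Lemma 2.1(iii). The remaining assertions follow from (7) and, in the pseudo-monotone case, from $\Gamma=\Gamma_M$.

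**CASE A:** Assume (a). Take the sets $L,L',\Omega$ that belong to $v=u$, and put $\bar x=Proj^f_\Omega(u)$. Since $W(u)=E$, Lemmas 3.3(ii) and 3.4 give the first two properties in (10).

Every reachable state $(a,\xi,h,v)$ has the following properties:

- $a,v\in L$ and $\xi\in L'$;
- the slope of $h$ lies in $L'$, and $h(\bar x)\le0$;
- $\bar x\in W(v)$.

They hold initially. The moves (M1)–(M4) preserve them by Lemma 3.2 and the definition of $\Omega$. The move (M5) preserves them by Lemma 3.3(i) and (4). Consequently, each $S_n$ is adapted and contains $\bar x$.

We now show by induction that $x_n\in L$ and $\bar x\in W(x_n)$. For $n=1$, this follows from (8) and $C\subset W(x_1)$. If it holds for $n$, then $z_n,y_n\in L\cap C$ by (8). So $K_n$ contains $\bar x$ and is the intersection of $C$ with an adapted set. Lemma 3.3(i) and (4) give the claim for $n+1$. This proves (10).

**CASE B:** Assume (b), and put $\bar x=Proj^f_\Gamma(u)$. By Lemma 3.1, only the inequality $\varphi(\bar x)\le\Lambda$ needs proof.

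Choose $w_i\in V$ with $\varphi(w_i)\to\Lambda$, and put $q_i=Pw_i$. Lemmas 3.3(ii) and 3.4, applied to $v=w_i$, give points $\hat w_i\in VI(C,A)\cap W(w_i)$ with $\varphi(\hat w_i)\le\Lambda$.

From the state $(0,0,0,w_i)$, add $\nabla f(v)$ to $\xi$ and apply (M2), so that $a=w_i$. Then add $h_3^a$ to $h$ and apply (M5). This produces $w_i'\in V\cap W(w_i)$ with
$$D_f(w_i',Tq_i)\le D_f(w_i',q_i). \tag{11}$$

The points $w_i,\hat w_i,w_i'$ lie in the bounded set $\{\varphi\le\Lambda\}$. By (4), both $D_f(\hat w_i,w_i)$ and $D_f(w_i',w_i)$ are at most $\Lambda-\varphi(w_i)$, which tends to $0$. Since $\hat w_i\in C$, (1) and (3) give $D_f(\hat w_i,q_i)\le D_f(\hat w_i,w_i)$. By Lemma 2.1(iv), the mutual distances between $w_i,\hat w_i,w_i',q_i$ tend to zero.

A convex function that is bounded on bounded sets is Lipschitz on them, so $D_f(w_i',q_i)\to0$. Now (11) and Lemma 2.1(iv) give $w_i'-Tq_i\to0$, and hence $q_i-Tq_i\to0$.

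Pass to a subsequence with $w_i\rightharpoonup w$. Then $w\in\hat F(T)=F(T)$. Also $\hat w_i\rightharpoonup w$, and $VI(C,A)=M(C,A)$ is weakly closed, so $w\in\Gamma$. Therefore $\varphi(\bar x)\le\varphi(w)\le\Lambda$. □

**Remark 3.2** The hypotheses used in [9, Theorem 3.1] imply (F), (C1)–(C3) and (b), and the limit is the same. Even in case (b), neither uniform continuity of $A$ nor uniform differentiability of $f$ is needed. In case (a), we also dispense with demiclosedness, pseudo-monotonicity and all uniform conditions on $f$.

Rule II is a thinned form of the shrinking projection method [16–19]. It involves no exhaustive search, and its storage grows as slowly as one wishes.

**Theorem 3.2** *Assume (F) and (C1)–(C3), and let $T$ be fixed-point closed. Then the conclusions of Theorem 3.1 hold for Algorithm 3.1 with Rule II.*

*Proof* By (7), $\varphi(x_n)$ increases to a finite limit $\ell$, and $\{x_n\}$ is bounded. Let $\bar x$ be a weak subsequential limit. Then $\varphi(\bar x)\le\ell$. Also $\bar x\in W(x_{n_k})$ for each $k$, since this set contains $x_n$ for all $n>n_k$. By (4),
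$$D_f(\bar x,x_{n_k})\le\ell-\varphi(x_{n_k})\to0.$$
So $x_{n_k}\to\bar x$ and $\varphi(\bar x)=\ell$. In particular, $\bar x$ is the only weak subsequential limit, and $x_n\rightharpoonup\bar x$. By (1),
$$D_f(x_n,\bar x)=\varphi(x_n)-\varphi(\bar x)-\langle\nabla f(\bar x)-\nabla f(u),x_n-\bar x\rangle\to0,$$
so $x_n\to\bar x$.

Next, $D_f(x_{n+1},Tx_n)\le D_f(x_{n+1},x_n)\to0$. Lemma 2.1(iii) gives $Tx_n\to\bar x$, and hence $T\bar x=\bar x$.

Finally, $z_n\to\bar z:=R\bar x$. Suppose that $\bar z\ne\bar x$. By (5), some trial step $\gamma^m$ satisfies (6) strictly at $(\bar x,\bar z)$, and hence at $(x_n,z_n)$ for all large $n$. So $t_n$ equals a constant $t\ge\gamma^m$ along a subsequence. Along it, $y_n\to\bar y:=\bar x+t(\bar z-\bar x)$ and
$$0\ge\langle Ay_n,x_{n+1}-y_n\rangle\to t\langle A\bar y,\bar x-\bar z\rangle\ge\frac{t\sigma}{\lambda}D_f(\bar z,\bar x)>0.$$
This contradiction shows that $\bar x\in\Gamma$. The remaining assertions follow from (7). □

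## 4 Application to Equilibrium Problems

Let $g:C\times E\to\mathbb R$ satisfy $g(x,x)=0$ on $C$, and put
$$EP(C,g)=\{x\in C:g(x,y)\ge0\ \ \forall y\in C\}.$$
The bifunction is *pseudo-monotone* if $g(x,y)\ge0$ implies $g(y,x)\le0$ for $x,y\in C$. Unlike [9, Sect. 4], we do not assume weak continuity, but we do require differentiability on the diagonal.

**Assumption 4.1** For each $x\in C$, the function $g(x,\cdot)$ is convex and has a Gâteaux derivative $Ax\in E^*$ at $x$. The map $A:C\to E^*$ is continuous.

**Theorem 4.1** *Let (F) and Assumption 4.1 hold, and let $T:C\to E$ be continuous and Bregman quasi-nonexpansive. Suppose that some $p\in F(T)$ satisfies $g(y,p)\le0$ for all $y\in C$. Then Algorithm 3.1, with either rule, converges strongly to a point of $EP(C,g)\cap F(T)$. If $g$ is pseudo-monotone, the limit is the Bregman projection of $u$ onto this set.*

*Proof* A point $x\in C$ lies in $EP(C,g)$ exactly when it minimizes $g(x,\cdot)$ on $C$. Hence $EP(C,g)=VI(C,A)$. Convexity gives $\langle Ay,p-y\rangle\le g(y,p)\le0$, so $p\in\Gamma_M$. If $g$ is pseudo-monotone, the same inequality holds for every point of $EP(C,g)$, and so $\Gamma=\Gamma_M$. Theorems 3.1(a) and 3.2 now apply. □

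## 5 Examples and a Lower Bound

In this section, $E=C=H$ is an infinite-dimensional real Hilbert space and $f=\frac12\|\cdot\|^2$. We first give a problem that is covered by Theorem 3.1(a) and for which demiclosedness fails.

**Example 5.1** Let $\{e_j\}_{j\ge0}$ be orthonormal, and put
$$\rho(x)=\min\Big\{1,\ \inf_{j\ge1}\big(\|x-e_0-e_j\|+1/j\big)\Big\}.$$
This function is positive and Lipschitz. The mapping $Tx=(1-\rho(x))x$ is continuous and quasi-nonexpansive, with $F(T)=\{0\}$. The sequence $e_0+e_j$ shows that $e_0\in\hat F(T)$. Theorem 3.1(a) applies to $T$ together with any continuous $A$ such that $\langle Ax,x\rangle\ge0$ for all $x$.

The remaining constructions use two tools. The first is a slowly turning curve, of the kind used by Hundal [29]. Given $c\neq0$ and $\varepsilon>0$, choose orthonormal vectors $e_0,e_1,\dots$ orthogonal to $c$, and put
$$\omega(j\pi/2+t)=c+\varepsilon(\cos t\,e_j+\sin t\,e_{j+1}),\qquad 0\le t<\pi/2,\quad j=0,1,\dots. \tag{12}$$
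The curve is injective and $\varepsilon$-Lipschitz, and it has constant norm $r=(\|c\|^2+\varepsilon^2)^{1/2}$. As $t\to\infty$, we have $\omega(t)\rightharpoonup c$, while $\|\omega(t)-c\|=\varepsilon$. Hence $\{\omega(s_n)\}$ has no strongly convergent subsequence when $s_n\to\infty$.

The second tool is an extension lemma.

**Lemma 5.1** *Let $\{x_n\}$ be distinct points with no strongly convergent subsequence, and let $\|b_n-p\|<\|x_n-p\|$ for all $n$. Then there is a continuous quasi-nonexpansive $T:H\to H$ with $F(T)=\{p\}$ and $Tx_n=b_n$ for all $n$.*

*Proof* Choose $r_n>0$ smaller than $1/n$, than $\|x_n-p\|-\|b_n-p\|$, and than half the distance from $x_n$ to the other terms. The balls $B(x_n,r_n)$ are disjoint, form a locally finite family and miss $p$. Thus
$$Tx=p+\sum_n\max\{0,1-\|x-x_n\|/r_n\}\,(b_n-p)$$
is continuous. It satisfies $Tx_n=b_n$, $Tp=p$, and $\|Tx-p\|<\|x-p\|$ for $x\ne p$. □

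**Example 5.2** For $A=0$ and $\beta_n=\frac12$, Algorithm 3.1 of [9] becomes
$$x_{n+1}=\alpha_nu+(1-\alpha_n)\frac{x_n+Tx_n}{2}. \tag{13}$$
Let $0<\alpha_n\le\frac17$ and $\sum_n\alpha_n=\infty$. In (12), take $\|c\|=1$ and $\varepsilon=\frac12$. Put $u=2c$ and
$$x_n=\omega\Big(\sum_{i<n}\alpha_i\Big),\qquad d_n=\frac{x_{n+1}-x_n-\alpha_n(u-x_n)}{1-\alpha_n},\qquad\theta_n=\frac{\alpha_n}{1-\alpha_n}\le\frac16.$$
We have $\langle x_{n+1}-x_n,x_n\rangle\le0$, $\langle u-x_n,x_n\rangle=\frac34$ and $\|u-x_n\|=\frac{\sqrt5}2$. Hence $\langle d_n,x_n\rangle\le-\frac34\theta_n$ and $\|d_n\|\le2\theta_n$, so
$$\|x_n+2d_n\|^2-\|x_n\|^2\le-3\theta_n+16\theta_n^2<0.$$
Lemma 5.1 gives a continuous quasi-nonexpansive $T$ with $F(T)=\{0\}$ and $Tx_n=x_n+2d_n$. Then (13) holds, but $x_n\rightharpoonup c\notin F(T)$. So continuity cannot replace demiclosedness for the iteration of [9].

We next show that no deterministic way of selecting or aggregating boundedly many half-spaces overcomes this difficulty.

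**Definition 5.1** Let $1\le m_1\le m_2\le\cdots$ be integers, and fix $u\in H$. A *half-space method with budget* $\{m_n\}$ starts from $x_1=u$ and $Q_1=H$, and puts
$$H_n=\{z:\|z-Tx_n\|\le\|z-x_n\|\},\qquad x_{n+1}=Proj^f_{Q_n\cap H_n}(u).$$
It then chooses an intersection $Q_{n+1}\supset Q_n\cap H_n$ of at most $m_{n+1}$ closed half-spaces. The choice may be any deterministic function of $x_1,Tx_1,\dots,x_n,Tx_n$.

Haugazeau's method is the case $Q_n=W(x_n)$. By translation we assume $u=0$, so that $W(x)=\{z:\langle z-x,x\rangle\ge0\}$. We use a resisting oracle in the sense of [30], based on the following game.

Let $B$ be an open ball, let $m\ge0$, and put $Q_0=H$. In round $n\ge1$ of the game $(B,m)$, the first player picks $w_n\in B\cap Q_{n-1}$. The second player then lists at most $m$ closed half-spaces whose intersection $Q_n$ contains $B\cap Q_{n-1}\cap W(w_n)$.

**Lemma 5.2** *In the game $(B,m)$, the first player has a strategy that always provides a legal move, makes $\{\|w_n\|\}$ strictly increasing, and leaves $\{w_n\}$ with no strongly convergent subsequence.*

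*Proof* Choose $c\ne0$ and $\varepsilon>0$ with $B(c,2\varepsilon)\subset B$. With $\omega$ as in (12), put $c_k=(1-1/k)\,\omega(\log k)$. Since $\varepsilon\le r$,
$$\langle\omega(\log(k+1)),\omega(\log k)\rangle\ge r^2\Big(1-\frac1{2k^2}\Big).$$
Also $\frac k{k+1}(1-\frac1{2k^2})>\frac{k-1}k$. After discarding finitely many terms and renumbering, we have a sequence $\{c_k\}\subset B$, with no convergent subsequence, such that
$$\langle c_{k+1}-c_k,c_k\rangle>0. \tag{14}$$
In particular, $\{\|c_k\|\}$ is strictly increasing.

We use induction on $m$, for all balls at once. If $m=0$, the first player plays $\{c_k\}$. Let $m\ge1$. The play is divided into phases. At the start of phase $k$, the point $c_k$ will lie in the interior of the current set $Q$; this is true for $k=1$.

Put $U=B\cap\operatorname{int}Q$, and choose $s\in\,]0,1[$ with $c_k+s(c_{k+1}-c_k)\in U$. By (14) and continuity, there is an open ball $B_k\subset U$, centered at $c_k$, such that
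$$b+s(c_{k+1}-b)\in Z:=U\cap\bigcap_{w\in B_k}W(w)\qquad\forall b\in B_k. \tag{15}$$
We take its radius smaller than $1/k$, and smaller than half of each gap between $\|c_k\|$ and the neighboring norms $\|c_{k\pm1}\|$.

Call a listed half-space *active* if it does not contain $B_k$. None is active at the start of the phase. Inside $B_k$, the intersection of the active half-spaces coincides with the intersection of the whole list. Therefore, as long as at most $m-1$ half-spaces are active, they form legal replies in the game $(B_k,m-1)$. The first player follows the strategy for that game, whose moves are also legal in $(B,m)$. The phase ends when the list consists of $m$ active half-spaces.

Suppose that the phase ends. By induction on its rounds, every set $Q_n$ of the phase contains $Z$. Let $\{g\le0\}$, with $g$ affine, belong to the final list. Since it is active, $g(b)>0$ for some $b\in B_k$. By (15),
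$$(1-s)g(b)+s\,g(c_{k+1})\le0,$$
so $g(c_{k+1})<0$. Thus $c_{k+1}$ is interior to the current set $Q$, and phase $k+1$ can begin.

The norms increase within each phase by the induction hypothesis, and between phases by the choice of the radii. If some phase never ends, the induction hypothesis rules out convergent subsequences. Otherwise phase $k$ contributes finitely many points, all within $1/k$ of $c_k$, and the conclusion is the same. □

**Theorem 5.1** *Let $H$ be infinite-dimensional. There is a half-space method with budget $\{m_n\}$ that converges strongly to a fixed point of every continuous quasi-nonexpansive $T:H\to H$ if and only if $m_n\to\infty$. If $\{m_n\}$ is bounded, then for each method there is such a $T$ whose only fixed point is not even a weak cluster point of $\{x_n\}$.*

*Proof* If $m_n\to\infty$, choose $\{n_k\}$ so that $1+\#\{k:n_k\le n\}\le m_n$ for all $n$. Algorithm 3.1, with Rule II and $A=0$, is a half-space method with $Q_n=W(x_n)\cap S_n$. It converges by Theorem 3.2.

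Now let $m_n\le m$ for all $n$, and fix a method. Let $\|e\|=1$, $B=B(e,\frac14)$ and $p=3e$. For $w\in B$, we have $\langle p,w\rangle>\frac94>\|w\|^2$, so $p\in\operatorname{int}W(w)$.

We follow the strategy of Lemma 5.2 in the game $(B,m)$ and name its moves $x_2,x_3,\dots$, with $x_1=0$ and $Q_1=H$. When the strategy picks $x_{n+1}\in B\cap Q_n$, let $b_n$ be the reflection of $x_n$ in the boundary of $W(x_{n+1})$. We give the method the answer $Tx_n=b_n$.

Since $\|x_n\|<\|x_{n+1}\|$, the point $x_n$ lies outside $W(x_{n+1})$. Hence $H_n=W(x_{n+1})$ and $\|b_n-p\|<\|x_n-p\|$. The point $x_{n+1}$ belongs to $Q_n$ and has least norm in $H_n$, so it is indeed the next iterate. The set $Q_{n+1}$ chosen by the method is a legal reply in the game.

By Lemma 5.2, the points $x_n$ are distinct and have no convergent subsequence. Lemma 5.1 extends our answers to a continuous quasi-nonexpansive $T$ with $F(T)=\{p\}$. The method is deterministic, so on this $T$ it generates $\{x_n\}$. All weak cluster points lie in $\overline B$, which does not contain $p$. □

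Rule I is not subject to this bound, because it also evaluates $T$ away from the iterates.

## 6 Conclusions

We have studied common solutions of a VI with a continuous operator and a Bregman quasi-nonexpansive fixed point problem in a reflexive Banach space. We assumed (F) and the existence of a fixed point that is a Minty solution. The results are as follows.

(i) For continuous $T$, a fixed number of stored vectors suffices for strong convergence. The demiclosedness, pseudo-monotonicity and uniformity assumptions of [9] are not needed. The same algorithm covers discontinuous $T$ under the hypotheses used in [9].

(ii) For fixed-point closed $T$, an arbitrarily sparse infinite sequence of stored half-spaces suffices.

(iii) For deterministic half-space methods in an infinite-dimensional Hilbert space, the storage in (ii) cannot be made bounded, even for continuous $T$.

We do not know whether a method that builds its test points from the data can treat every fixed-point closed $T$ with bounded memory.

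## References

1. Fichera, G.: Sul problema elastostatico di Signorini con ambigue condizioni al contorno. Atti Accad. Naz. Lincei Rend. Cl. Sci. Fis. Mat. Nat. **34**, 138–142 (1963)
2. Stampacchia, G.: Formes bilinéaires coercitives sur les ensembles convexes. C. R. Acad. Sci. Paris **258**, 4413–4416 (1964)
3. Korpelevich, G.M.: The extragradient method for finding saddle points and other problems. Ekon. Mat. Metody **12**, 747–756 (1976)
4. Iusem, A.N., Svaiter, B.F.: A variant of Korpelevich's method for variational inequalities with a new search strategy. Optimization **42**, 309–321 (1997)
5. Haugazeau, Y.: Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes. Thèse, Université de Paris (1968)
6. Bauschke, H.H., Combettes, P.L.: Construction of best Bregman approximations in reflexive Banach spaces. Proc. Am. Math. Soc. **131**, 3757–3766 (2003)
7. Bello Cruz, J.Y., Iusem, A.N.: A strongly convergent direct method for monotone variational inequalities in Hilbert spaces. Numer. Funct. Anal. Optim. **30**, 23–36 (2009)
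8. Kanzow, C., Shehu, Y.: Strong convergence of a double projection-type method for monotone variational inequalities in Hilbert spaces. J. Fixed Point Theory Appl. (2018). doi:10.1007/s11784-018-0531-8
9. Jolaoso, L.O., Taiwo, A., Alakoya, T.O., Mewomo, O.T.: A strong convergence theorem for solving pseudo-monotone variational inequalities using projection methods. J. Optim. Theory Appl. **185**, 744–766 (2020)
10. Butnariu, D., Resmerita, E.: Bregman distances, totally convex functions, and a method for solving operator equations in Banach spaces. Abstr. Appl. Anal., Article 84919 (2006)
11. Borwein, J.M., Guirao, A.J., Hájek, P., Vanderwerff, J.: Uniformly convex functions on Banach spaces. Proc. Am. Math. Soc. **137**, 1081–1091 (2009)
12. Jolaoso, L.O., Shehu, Y., Cho, Y.J.: Convergence analysis for variational inequalities and fixed point problems in reflexive Banach spaces. J. Inequal. Appl. **2021**, Article 44 (2021)
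13. Ceng, L.-C., Liou, Y.-C., Yin, T.-C.: On Mann-type accelerated projection methods for pseudomonotone variational inequalities and common fixed points in Banach spaces. AIMS Math. **8**, 21138–21160 (2023)
14. Zhang, Y., Liu, H.: Asymptotic properties of a forward-backward-forward differential equation and its discrete version for solving quasimonotone variational inequalities. arXiv:2508.18866 (2025)
15. Díaz Millán, R.: A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. arXiv:2606.17640 (2026)
16. Takahashi, W., Takeuchi, Y., Kubota, R.: Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. J. Math. Anal. Appl. **341**, 276–286 (2008)
17. Kimura, Y., Takahashi, W.: On a hybrid method for a family of relatively nonexpansive mappings in a Banach space. J. Math. Anal. Appl. **357**, 356–363 (2009)
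18. Bauschke, H.H., Chen, J., Wang, X.: A projection method for approximating fixed points of quasi nonexpansive mappings without the usual demiclosedness condition. J. Nonlinear Convex Anal. **15**, 129–135 (2014)
19. Bauschke, H.H., Chen, J., Wang, X.: A Bregman projection method for approximating fixed points of quasi-Bregman nonexpansive mappings. arXiv:1309.6402 (2013)
20. Ye, M., He, Y.: A double projection method for solving variational inequalities without monotonicity. Comput. Optim. Appl. **60**, 141–150 (2015)
21. Burachik, R.S., Díaz Millán, R.: A projection algorithm for non-monotone variational inequalities. Set-Valued Var. Anal. **28**, 149–166 (2020)
22. Deng, L., Hu, R., Fang, Y.: A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces. arXiv:2006.04022 (2020)
23. Ben-Or, M., Cleve, R.: Computing algebraic formulas using a constant number of registers. SIAM J. Comput. **21**, 54–58 (1992)
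24. Bringmann, K., Ikenmeyer, C., Zuiddam, J.: On algebraic branching programs of small width. J. ACM **65**, Article 32 (2018)
25. Levin, L.A.: Universal sequential search problems. Probl. Inf. Transm. **9**, 265–266 (1973)
26. Combettes, P.L.: Strong convergence of block-iterative outer approximation methods for convex optimization. SIAM J. Control Optim. **38**, 538–565 (2000)
27. Deville, R., Godefroy, G., Zizler, V.: Smoothness and Renormings in Banach Spaces. Longman, Harlow (1993)
28. Phelps, R.R.: Convex Functions, Monotone Operators and Differentiability, 2nd edn. Springer, Berlin (1993)
29. Hundal, H.S.: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
30. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
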